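\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{algorithm}{Algorithm}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}

\title{Uniform error bounds and generic convergence orders of the Rayleigh--Ritz and refined Rayleigh--Ritz methods for nonlinear eigenvalue problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
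\maketitle

\begin{abstract}
Let $(\lambda_*,x_*)$ be an eigenpair of a regular analytic eigenvalue problem $T(\lambda)x=0$ of order $n$, and let $\eps$ be the deviation of $x_*$ from an $m$-dimensional subspace. Suppose that the field of values of $T$ excludes zero at a single point. We prove that, for small $\eps$, some Ritz value lies within $C\eps^{1/\lfloor\nu\rfloor}$ of $\lambda_*$, where $C$ and $\nu$ are explicit and depend neither on the subspace nor on $m$. The eigenvalue may be multiple or defective, and examples attain the exponent. For the standard eigenvalue problem we obtain the order $1/j$, against the known $1/m$, whenever $\re\lambda_*$ exceeds the mean of the $j+1$ largest eigenvalues of the Hermitian part. Without the assumption on the field of values, we find the exact worst-case order for generic problems with the given eigenpair and $2\le m<n$. For generic analytic $T$, the Ritz value and the refined Ritz vector both have order $1/\kappa$ with an integer $\kappa\le(m-1)(n-m)+1$, and equality holds on a nonempty open set. For matrix polynomials of degree $d$, unconditional convergence of the Ritz value is generic if and only if $(m-1)(n-m)<dm$.
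\end{abstract}

\section{Introduction}

Consider the nonlinear eigenvalue problem (NEP)
\begin{equation}\label{nep}
T(\lambda)x=0,
\end{equation}
in which $T:\Omega\to\C^{n\times n}$, $n\ge2$, is analytic on a connected open set $\Omega$ and is regular, that is, $\det T\not\equiv0$. The zero set of $\det T$ in $\Omega$ is denoted by $\Lambda(T)$; see \cite{GT} for background and applications. We fix $\lambda_*\in\Lambda(T)$, not necessarily simple, with a unit right eigenvector $x_*$ and a unit left eigenvector $y_*$. All norms are 2-norms, $\re M=(M+M^H)/2$, and $\succ$, $\succeq$ refer to the definite ordering of Hermitian matrices.

For large $n$, approximations to $(\lambda_*,x_*)$ are usually extracted from an $m$-dimensional subspace $\cW\subseteq\C^n$ as follows.

\begin{algorithm}[The Rayleigh--Ritz and refined Rayleigh--Ritz methods]\leavevmode
\begin{enumerate}
\item With $W$ an orthonormal basis of $\cW$, set $B(\lambda)=W^HT(\lambda)W$.
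\item Select a \emph{Ritz value} $\mu\in\Lambda(B)$.
\item Return $\mu$ with a \emph{Ritz vector} $Wz$, where $B(\mu)z=0$ and $\|z\|=1$, or with a \emph{refined Ritz vector} $\widehat x$, which minimizes $\|T(\mu)v\|$ over the unit vectors $v\in\cW$.
\end{enumerate}
\end{algorithm}

The quality of $\cW$ is measured by the deviation
\[
\eps=\sin\angle(x_*,\cW)=\|(I-WW^H)x_*\|.
\]
We ask what a small $\eps$ guarantees when nothing else is known about $\cW$.

\begin{definition}
For given $m$ and $\delta>0$, the worst-case error of the Ritz value is
\[
\omega(\delta)=\sup\{\dist(\lambda_*,\Lambda(B)):\ \dim\cW=m,\ \eps\le\delta\},
\]
where the distance to the empty set is $\infty$. The Ritz value \emph{converges unconditionally} if $\omega(\delta)\to0$ as $\delta\to0$. We write $\omega(\delta)\asymp\delta^p$ if $\omega(\delta)/\delta^p$ lies between two positive constants for all small $\delta$.
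\end{definition}

For $T(\lambda)=\lambda I-A$, Jia and Stewart \cite{JS} obtain $\omega(\delta)=O(\delta^{1/m})$ from Elsner's theorem \cite{El}, and deduce the convergence of the refined Ritz vectors introduced in \cite{Jia}. Huang, Jia and Lin \cite{HJL} treat quadratic problems. For a simple eigenvalue of \eqref{nep}, Jia and Zheng \cite[Theorem~2.10]{JZ} give the estimate
\begin{equation}\label{jz}
|\mu-\lambda_*|=O(\eps^{1/m_\mu}),
\end{equation}
where $m_\mu$ is the largest partial multiplicity of $\mu$ as an eigenvalue of $B$. They assume that $B$ has at most $m$ eigenvalues, counted with multiplicity, and that its right and its left generalized eigenvectors are linearly independent. Jia and Liu \cite{JL} extend the method to invariant pairs and use \eqref{jz} for the rate.

Both the exponent and the hidden constant in \eqref{jz} depend on $\cW$, so \eqref{jz} does not bound $\omega$. Indeed, Shao \cite[Example~3]{Shao} exhibits a regular pencil whose Ritz values do not converge, so the unconditional convergence asserted in \cite{JZ} needs a further hypothesis. In \cite{Shao} the test space is then replaced by a random one, which gives errors $O(\eps)$ with high probability at a simple eigenvalue. Our subject is the standard method. The Galerkin theory of holomorphic operator functions \cite{Karma,Halla} does not cover our question, since its subspaces must eventually approximate every vector and not just $x_*$.

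We will first prove \eqref{jz} with an explicit constant and without the above assumptions on $\lambda_*$ and $B$. Our main result, Theorem~\ref{main}, then removes the dependence on the subspace. If the field of values of $T(\lambda_0)$ excludes zero for one $\lambda_0\in\Omega$, as happens for a vibration problem with a positive definite stiffness matrix, it gives
\[
\omega(\delta)\le C\delta^{1/\lfloor\nu\rfloor}\qquad\text{for small $\delta$ and all $m$},
\]
with explicit $C$ and $\nu$. The exponent cannot be increased in general. For $T(\lambda)=\lambda I-A$ we get the order $1/j$ as soon as $\re\lambda_*$ exceeds the mean of the $j+1$ largest eigenvalues of $\re A$. This improves the order in \cite{JS} for every $m>j$.

We will next drop the assumption on the field of values and consider generic problems with the eigenpair $(\lambda_*,x_*)$. Let $2\le m<n$ and $N=(m-1)(n-m)$. For generic analytic $T$ we prove $\omega(\delta)\asymp\delta^{1/\kappa}$ with an integer $\kappa\le N+1$, and $\kappa=N+1$ on a nonempty open set. The refined Ritz vector has the same exact order. For matrix polynomials of degree $d$ these conclusions hold if $N<dm$. If $N\ge dm$, unconditional convergence fails on a nonempty open set of polynomials.

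Section~\ref{s2} contains the explicit bounds for the Ritz value, and section~\ref{s3} its exact order. Section~\ref{s4} treats the refined Ritz vector, and section~\ref{s5} concludes.

\section{Convergence of the Ritz value}\label{s2}

Let $w\in\cW$ be a unit vector with $\sin\angle(w,x_*)=\eps$. Since $T(\lambda_*)w=T(\lambda_*)(I-x_*x_*^H)w$, we have
\begin{equation}\label{small}
\sigma_{\min}(B(\lambda_*))\le\|T(\lambda_*)w\|\le\|T(\lambda_*)\|\eps;
\end{equation}
cf.\ \cite[Theorem~2.2]{JZ}. The standard device of cancelling poles by a Blaschke product turns this into a bound for the Ritz values.

\begin{theorem}\label{product}
Let $\mathcal D=\{\lambda:|\lambda-\lambda_*|\le r\}\subset\Omega$ with $r>0$, and assume that $\gamma=\min_{\lambda\in\partial\mathcal D}\sigma_{\min}(B(\lambda))>0$. Let $\mu_1,\dots,\mu_s$ be the distinct Ritz values in $\mathcal D$ and $m_1,\dots,m_s$ their largest partial multiplicities. Then
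\begin{equation}\label{prod}
\prod_{i=1}^s\left(\frac{|\mu_i-\lambda_*|}{r}\right)^{m_i}\le\frac{\|T(\lambda_*)\|}{\gamma}\,\eps .
\end{equation}
In particular, $s\ge1$ if the right-hand side is less than one.
\end{theorem}

\begin{proof}
We may assume $\lambda_*\notin\Lambda(B)$. By Keldysh's theorem \cite{GT}, $B^{-1}$ has a pole of order $m_i$ at $\mu_i$. Put $z=(\lambda-\lambda_*)/r$ and $z_i=(\mu_i-\lambda_*)/r$. Then
\[
\prod_{i=1}^s\Big(\frac{z-z_i}{1-\bar z_iz}\Big)^{m_i}B(\lambda)^{-1}
\]
is analytic on $\mathcal D$ and has norm at most $1/\gamma$ on $\partial\mathcal D$. By the maximum principle the same bound holds at $\lambda_*$. Now use \eqref{small}.
\end{proof}

For $s=1$ this is \eqref{jz} with an explicit constant. It also shows two obstacles to a bound that is uniform in $\cW$: several Ritz values may share the small factor $\eps$, and $\gamma$ may tend to zero.

\begin{example}\label{herm}
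For a polynomial $b$ and $0<\eps<1$, take
\[
T(\lambda)=\begin{pmatrix}\lambda&0&0\\0&b(\lambda)&1\\0&1&0\end{pmatrix},\qquad
W=\begin{pmatrix}\sqrt{1-\eps^2}&0\\0&1\\ \eps&0\end{pmatrix}.
\]
Then $\lambda_*=0$ is simple, $x_*=e_1$, and $\det B(\lambda)=(1-\eps^2)\lambda b(\lambda)-\eps^2$. For $b(\lambda)=\lambda^{j-1}$ there are $j$ simple Ritz values, all of modulus about $\eps^{2/j}$. For $b=0$, the function $B$ is regular and has no eigenvalue. Thus Ritz values can fail to converge even for Hermitian problems, a case left open in \cite[Table~1]{Shao}.
\end{example}

To overcome both obstacles we compare $B$ with a function that is invertible for every subspace. Let $\mathcal U\subseteq\Omega$, $\mathcal U\ne\C$, be a simply connected domain containing $\lambda_*$, and let $\varphi$ map $\mathcal U$ conformally onto the open unit disc with $\varphi(\lambda_*)=0$. Choose $K\succeq0$ such that
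\begin{equation}\label{K}
\re T(\lambda)+K\succ0\qquad\text{for all }\lambda\in\mathcal U.
\end{equation}
If $T$ is bounded on $\mathcal U$, a large multiple of $I$ will do; a smaller $K$ gives a better exponent. Define
\[
G=T(\lambda_*)+2K,\qquad \alpha=\lambda_{\min}(\re G)>0,\qquad \chi=\|G\|/\alpha,
\]
and, with $\eps'=\sin\angle(y_*,\cW)$,
\begin{equation}\label{eta}
\eta=\min\{\sqrt2\,\chi\eps,\ 3\chi^2\eps\eps'\}.
\end{equation}

\begin{lemma}\label{detlemma}
Under \eqref{K}, for every subspace $\cW$ the function
\[
F(\lambda)=\frac{\det B(\lambda)}{\det(B(\lambda)+2W^HKW)}
\]
is analytic on $\mathcal U$ and satisfies $|F|\le1$ on $\mathcal U$ and $|F(\lambda_*)|\le\eta$.
\end{lemma}

\begin{proof}
Put $V=K^{1/2}W$ and $M=B(\lambda)+2V^HV$. By \eqref{K}, $\re M\succ V^HV$, so $M$ is nonsingular. Let
\[
S=I_n-2VM^{-1}V^H .
\]
Then $\det S=\det(I_m-2M^{-1}V^HV)=F(\lambda)$. For $f\in\C^n$ and $u=M^{-1}V^Hf$,
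\[
\|Sf\|^2=\|f\|^2-4\big(\re(u^HMu)-\|Vu\|^2\big)\le\|f\|^2 .
\]
Hence $\|S\|\le1$ and $|F(\lambda)|\le\sigma_{\min}(S)\le1$.

Now let $\lambda=\lambda_*$, so that $M=W^HGW$ and $Gx_*=2Kx_*$. The vector $v=x_*-WM^{-1}W^HGx_*$ satisfies
\[
W^HGv=0,\qquad SK^{1/2}x_*=K^{1/2}v .
\]
Since $v-(I-WW^H)x_*\in\cW$, the argument of C\'ea's lemma gives
\[
\alpha\|v\|^2\le\re(v^HGv)=\re\big(x_*^H(I-WW^H)Gv\big)\le\eps\|G\|\|v\| .
\]
Thus $\|v\|\le\chi\eps$ and, as $K\preceq\re G$, also $v^HKv\le\alpha\chi^2\eps^2$. On the other hand, $x_*^HKx_*=\frac12x_*^HGx_*\ge\alpha/2$. So the unit vector $p=K^{1/2}x_*/\|K^{1/2}x_*\|$ satisfies $\|Sp\|\le\sqrt2\chi\eps$, and therefore $|F(\lambda_*)|\le\sqrt2\chi\eps$.

The same argument with $G^Hy_*=2Ky_*$ gives $y_*^HKy_*\ge\alpha/2$ and $\|S^Hq\|\le\sqrt2\chi\eps'$ for $q=K^{1/2}y_*/\|K^{1/2}y_*\|$. Moreover,
\[
|q^HSp|\le\frac{2}{\alpha}|y_*^HKv|=\frac1\alpha|y_*^H(I-WW^H)Gv|\le\chi^2\eps\eps' .
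\]
Let $Q,P$ be unitary with first columns $q,p$, and write $Q^HSP=\left(\begin{smallmatrix}s&b^H\\c&D\end{smallmatrix}\right)$ with $s=q^HSp$. Since $\|D\|\le1$, we have $|\det D|\le1$ and $\|\adj D\|\le1$. Hence
\[
|F(\lambda_*)|=|s\det D-b^H(\adj D)c|\le|s|+\|b\|\|c\|\le3\chi^2\eps\eps'.\qedhere
\]
\end{proof}

The next lemma locates a zero of a bounded function that is small at one point and not too small at another.

\begin{lemma}\label{scalar}
Let $f$ be analytic with $|f|\le1$ on the open unit disc. Suppose that $|z_0|=\exp(-g)$ and $|f(z_0)|\ge\exp(-\nu g)$, where $g,\nu>0$. Let $\rho$ be the least modulus of a zero of $f$, with $\rho=1$ if there is none. Then
\[
\rho\le\exp(g+2)\,|f(0)|^{1/\nu},\qquad
\rho^{\,j}\le\exp\Big(\frac{(g+2)\nu(j+1)}{j+1-\nu}\Big)|f(0)|,
\]
the latter for every integer $j\ge1$ with $j+1>\nu$.
\end{lemma}

\begin{proof}
Assume $f(0)\ne0$. By the Riesz factorization \cite[Chapter~II]{Gar}, $f$ is the Blaschke product of its zeros $z_1,z_2,\dots$ times a zero-free function $f_0$ with $|f_0|\le1$. Put $a_0=-\log|f_0(0)|$ and $a_i=-\log|z_i|$. Order the zeros so that $a_1\ge a_2\ge\cdots$, and set $a_i=0$ beyond the last zero. Then $a_1=-\log\rho$ and $-\log|f(0)|=\sum_{i\ge0}a_i$.

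Write $c=g+2$. From $\tanh t\ge t/(1+t)$ for $t\ge0$ we get
\[
-\log\Big|\frac{z_0-z_i}{1-\bar z_iz_0}\Big|\ge\log\frac{1+|z_0||z_i|}{|z_0|+|z_i|}
=\int_{|a_i-g|/2}^{(a_i+g)/2}\tanh t\,dt\ge\frac{a_ig/2}{1+(a_i+g)/2}=\frac{a_ig}{a_i+c}.
\]
Harnack's inequality gives $-\log|f_0(z_0)|\ge a_0\tanh(g/2)\ge a_0g/c$. Adding these inequalities and dividing by $g$ yields
\begin{equation}\label{budget}
\frac{a_0}{c}+\sum_{i\ge1}\frac{a_i}{a_i+c}\le\nu .
\end{equation}
All denominators are at most $a_1+c$. Hence $-\log|f(0)|\le\nu(a_1+c)$, which is the first bound.

Next, \eqref{budget} implies $(j+1)a_{j+1}/(a_{j+1}+c)\le\nu$, that is,
\[
a_{j+1}+c\le c':=\frac{c(j+1)}{j+1-\nu}.
\]
Using \eqref{budget} again, we get $a_0+\sum_{i>j}a_i\le\nu c'$. Thus $-\log|f(0)|\le ja_1+\nu c'$, which is the second bound.
\end{proof}

From now on $\rho$ denotes the least value of $|\varphi(\mu)|$ over the Ritz values $\mu\in\mathcal U$, with $\rho=1$ if there is none. A bound $\rho<1$ therefore includes the existence of a Ritz value. If $\mathcal U$ lies in the disc of radius $r$ about $\lambda_*$, the Schwarz lemma applied to $\varphi^{-1}$ gives
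\begin{equation}\label{schwarz}
\dist(\lambda_*,\Lambda(B))\le r\rho\qquad\text{whenever }\rho<1 .
\end{equation}

\begin{theorem}\label{main}
Assume \eqref{K}, let $\lambda_0\in\mathcal U\setminus\{\lambda_*\}$, and put $g=-\log|\varphi(\lambda_0)|$. Suppose that $B(\lambda_0)$ is nonsingular and that $\nu>0$ satisfies
\begin{equation}\label{nuW}
\log\big|\det\big(I+2B(\lambda_0)^{-1}W^HKW\big)\big|\le\nu g .
\end{equation}
Then, with $\eta\le\sqrt2\chi\eps$ defined by \eqref{eta},
\begin{equation}\label{mainbound}
\rho\le\exp(g+2)\,\eta^{1/\nu},\qquad
\rho^{\,j}\le\exp\Big(\frac{(g+2)\nu(j+1)}{j+1-\nu}\Big)\eta,
\end{equation}
the latter for every integer $j\ge1$ with $j+1>\nu$.

If $H_0=\re T(\lambda_0)\succ0$, then these hypotheses hold for every subspace of every dimension with the same number
\begin{equation}\label{nu}
\nu=\frac1g\log\det(I+2H_0^{-1}K)\ge1 .
\end{equation}
\end{theorem}

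\begin{proof}
Condition \eqref{nuW} says that $|F(\lambda_0)|\ge\exp(-\nu g)$. The zeros of $F$ are the Ritz values in $\mathcal U$. So \eqref{mainbound} follows from Lemma~\ref{detlemma} and Lemma~\ref{scalar} with $f=F\circ\varphi^{-1}$.

Let $H_0\succ0$. Since $F$ does not depend on the basis of $\cW$, we may evaluate it in a basis with $W^HH_0W=I$. Then $\re B(\lambda_0)=I$, so $B(\lambda_0)$ is nonsingular and $\|B(\lambda_0)^{-1}\|\le1$. Let $\tau_1\ge\dots\ge\tau_n\ge0$ be the eigenvalues of $H_0^{-1}K$. By Cauchy interlacing, the $i$th largest eigenvalue of $W^HKW$ is at most $\tau_i$. Hence the $i$th largest singular value of $I+2B(\lambda_0)^{-1}W^HKW$ is at most $1+2\tau_i$, and
\[
|F(\lambda_0)|^{-1}\le\prod_{i=1}^m(1+2\tau_i)\le\det(I+2H_0^{-1}K).
\]
Finally, for $\cW=\operatorname{span}\{x_*\}$ we have $F(\lambda_*)=0$. The Schwarz lemma then gives $\exp(-\nu g)\le|F(\lambda_0)|\le\exp(-g)$, so $\nu\ge1$.
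\end{proof}

\begin{corollary}\label{onepoint}
Let $\lambda_0\in\Omega$.
\begin{enumerate}
\item[(a)] If the field of values of $T(\lambda_0)$ excludes zero, then $\omega(\delta)\le C\delta^{1/\lfloor\nu\rfloor}$ for $\delta\le\delta_0$. Here $\nu$ is given by \eqref{nu} for a suitable unimodular multiple of $T$, and $\nu$, $C$ and $\delta_0>0$ do not depend on $m$.
\item[(b)] For any $T$, we have $\dist(\lambda_*,\Lambda(B))\to0$ along every sequence of subspaces for which $\eps\to0$ and $\|B(\lambda_0)^{-1}\|$ stays bounded.
\end{enumerate}
\end{corollary}

\begin{proof}
We have $\lambda_0\ne\lambda_*$, in (b) because of \eqref{small}. Join the two points by a simple polygonal arc in $\Omega$, and take for $\mathcal U$ a simply connected neighborhood of the arc with compact closure in $\Omega$. Then \eqref{K} holds with a multiple of $I$. In (a), convexity of the field of values lets us multiply $T$ by a unimodular number so that $H_0\succ0$. Apply \eqref{mainbound} with $j=\lfloor\nu\rfloor$ and \eqref{schwarz}. In (b), the left-hand side of \eqref{nuW} is bounded above, so one $\nu$ serves the whole sequence.
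\end{proof}

\begin{remark}
If $T(\lambda_*)$ is Hermitian, we may take $y_*=x_*$. Then $\eta\le3\chi^2\eps^2$, and the orders in \eqref{mainbound} double.
\end{remark}

\begin{remark}
The contraction $S$ is modelled on the Liv\v sic characteristic function \cite{Br}. Determinants are used to bound spectral variation in \cite{El,BG}, and zeros of perturbation determinants on a disc are used to bound sums over eigenvalues in \cite{DHK}. The additional point here is that the estimates for $F$ hold for all compressions of $T$ at once.
\end{remark}

The bounds take a simple form for a class that contains the standard eigenvalue problem and the characteristic equations of retarded delay systems.

\begin{corollary}\label{delay}
Let $T(\lambda)=\lambda I-A-R(\lambda)$, where $R$ is analytic and $\|R(\lambda)\|\le c$ for $\re\lambda>a$, and let $h=\re\lambda_*-a>0$. Let $\alpha_1\ge\dots\ge\alpha_n$ be the eigenvalues of $\re A$, let $K$ be the positive part of $\re A+(c-a)I$, and put
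\[
\nu=\frac{\tr K}{h}=\frac1h\sum_{i=1}^n\max\{\alpha_i+c-a,0\}.
\]
Then $\chi\le\|T(\lambda_*)+2K\|/h$, and for every subspace \eqref{mainbound} holds with $g=0$ and $\mathcal U=\{\re\lambda>a\}$. If $\rho<1$, some Ritz value satisfies $|\mu-\lambda_*|\le2h\rho/(1-\rho)$.

In particular, let $T(\lambda)=\lambda I-A$ and $1\le j<n$, and suppose that
\begin{equation}\label{mean}
\re\lambda_*>\frac{\alpha_1+\dots+\alpha_{j+1}}{j+1}.
\end{equation}
Then $\omega(\delta)\le C\delta^{1/j}$ for $\delta\le\delta_0$, where $C$ and $\delta_0>0$ depend only on $j$, $\lambda_*$, $\alpha_1,\dots,\alpha_{j+1}$ and $\|A\|$.
\end{corollary}

\begin{proof}
On $\mathcal U$ we have $\re T(\lambda)+K\succeq(\re\lambda-a)I$. This gives \eqref{K}, $\alpha\ge h$, and $\tr K\ge x_*^HKx_*\ge h$. Take
\[
\varphi(\lambda)=\frac{\lambda-\lambda_*}{\lambda-\lambda_*+2h},\qquad \lambda_0=\lambda_*+t,\quad t>\|K\| .
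\]
Then $g=\log(1+2h/t)$ and $H_0\succeq(t-\|K\|)I$. So the number in \eqref{nu} is at most
\[
\nu_t=\frac{2\tr K}{(t-\|K\|)\log(1+2h/t)} .
\]
Apply \eqref{mainbound} with $\nu_t$ and let $t\to\infty$, so that $g\to0$ and $\nu_t\to\nu$. The bound for $\mu$ follows from $\mu-\lambda_*=2h\varphi(\mu)/(1-\varphi(\mu))$. For the last assertion take $c=0$ and $a=\alpha_{j+1}$. Then \eqref{mean} gives $h>0$ and $\nu<j+1$.
\end{proof}

\begin{remark}
Carden and Embree \cite{CE} use means of the eigenvalues of $\re A$ to restrict the location of the Ritz values. Under \eqref{mean}, their majorization shows that at most $j$ Ritz values lie near $\lambda_*$. Corollary~\ref{delay} adds a matching error bound whose constant is free of $m$ and $n$.
\end{remark}

\section{Exact convergence order of the Ritz value}\label{s3}

In this section $2\le m<n$ and $N=(m-1)(n-m)$. We call an $m$-dimensional subspace $\cW_0$ \emph{exact} if it contains $x_*$. We give it an orthonormal basis $W_0$ with first column $x_*$ and write $B_0=W_0^HTW_0$. The exact subspaces form a Grassmann manifold, which is compact and has real dimension $2N$.

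Let $k(\cW_0)\ge1$ be the order of the zero of $\det B_0$ at $\lambda_*$, with $k(\cW_0)=\infty$ if $\det B_0\equiv0$, and put
\[
\kappa=\max\{k(\cW_0):\cW_0\text{ exact}\}.
\]
The maximum is attained, even if it is infinite, because the sets $\{k\ge j\}$ are compact and nested.

\begin{theorem}\label{upper}
If $\kappa<\infty$, then $\omega(\delta)=O(\delta^{1/\kappa})$ as $\delta\to0$.
\end{theorem}

\begin{proof}
Given an exact $\cW_0$, choose a closed disc $\mathcal D\subset\Omega$ of radius $r$ about $\lambda_*$ that contains no other zero of $\det B_0$. For all $\cW$ in a neighborhood of $\cW_0$, the number $\gamma$ in Theorem~\ref{product} is bounded away from zero and, by Rouch\'e's theorem, $\det B$ has $k(\cW_0)$ zeros in $\mathcal D$. Thus $1\le\sum m_i\le\kappa$, and \eqref{prod} gives $(\dist(\lambda_*,\Lambda(B))/r)^\kappa\le C\eps$ on that neighborhood. By compactness, finitely many such neighborhoods cover all $m$-dimensional subspaces with sufficiently small $\eps$.
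\end{proof}

For lower bounds we use three conditions on an exact subspace. The third is needed only in section~\ref{s4}.
\begin{enumerate}
\item[(C1)] The null space of $B_0(\lambda_*)$ is spanned by $e_1$.
\item[(C2)] No nonzero $y\in\cW_0$ satisfies $y^HT(\lambda_*)=0$.
\item[(C3)] Some unit $v\in\cW_0$ with $v\perp x_*$ satisfies $(T(\lambda_*)v)^HT'(\lambda_*)x_*\ne0$.
\end{enumerate}

\begin{lemma}\label{lower}
Let an exact $\cW_0$ satisfy {\rm(C1)} and {\rm(C2)}, and put $k=k(\cW_0)$. There are $c,t_0>0$ and $m$-dimensional subspaces $\cW_t\supset\cW_0\cap x_*^\perp$, $0<t\le t_0$, with deviation at most $t$, whose projected functions are regular and whose Ritz values all satisfy
\[
|\mu-\lambda_*|\ge c\,t^{1/k}.
\]
For $k=\infty$ the right-hand side is read as $c$.
\end{lemma}

\begin{proof}
By (C1), $\adj B_0(\lambda_*)=e_1u^H$ with $u\ne0$ and $u^HB_0(\lambda_*)=0$. The vector $T(\lambda_*)^HW_0u$ is therefore orthogonal to $\cW_0$, and it is nonzero by (C2). Write it as $\beta f$ with $\beta>0$ and $\|f\|=1$. Let $\cW_t$ be the range of $W_t=W_0+tfe_1^T$. Its deviation is $t/\sqrt{1+t^2}$, and its Ritz values are the zeros of
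\begin{equation}\label{Dt}
\det(W_t^HT(\lambda)W_t)=\det B_0(\lambda)+tE(t,\lambda),
\end{equation}
where $E$ is polynomial in $t$ and analytic in $\lambda$. By Jacobi's formula and $T(\lambda_*)W_0e_1=0$,
\[
E(0,\lambda_*)=u^H\big(W_0^HT(\lambda_*)fe_1^T+e_1f^HT(\lambda_*)W_0\big)e_1=\beta .
\]
Choose $t_0\le1$ and a closed disc in $\Omega$ about $\lambda_*$ on which $|E|\ge\beta/2$ for $t\le t_0$. Then \eqref{Dt} does not vanish at $\lambda_*$, and a Ritz value in this disc satisfies $|\det B_0(\mu)|\ge\beta t/2$. For $k=\infty$ this is impossible. For $k<\infty$ the claim follows from $|\det B_0(\mu)|\le C|\mu-\lambda_*|^k$.
\end{proof}

We can now show that the exponents of section~\ref{s2} are attained.

\begin{example}\label{sharp}
Let $1\le j\le m$, and let $U$ be the $j\times j$ matrix with ones everywhere above the diagonal and zeros elsewhere. Take $T(\lambda)=\lambda I-A$ with
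\[
A=\diag(U,-I_{n-j})+\theta(e_je_n^T+e_ne_2^T),\qquad\theta>0,
\]
where the term $e_ne_2^T$ is omitted if $j=1$. The first column of $A$ vanishes and its trailing block of order $n-1$ is nonsingular. So $\lambda_*=0$ is simple and $x_*=e_1$.

The eigenvalues of $\re U$ are $(j-1)/2$, once, and $-1/2$. With $a=-1/2$ and $c=0$, the number $\nu$ in Corollary~\ref{delay} therefore tends to $j$ as $\theta\to0$. Fix $\theta$ so small that $\nu<j+1$. Then $\omega(\delta)=O(\delta^{1/j})$.

For $W_0=(e_1,\dots,e_m)$ we have $\det B_0(\lambda)=\lambda^j(\lambda+1)^{m-j}$, and (C1) holds. The left null space of $B_0(0)$ is spanned by $e_j$, and $e_j^TA=\theta e_n^T\ne0$, so (C2) holds. Lemma~\ref{lower} gives $\omega(\delta)\asymp\delta^{1/j}$. For large $\lambda_0>0$ the number \eqref{nu} is also less than $j+1$, so its integer part must be $j$. Hence the order $1/\lfloor\nu\rfloor$ cannot be increased, for any value of $\lfloor\nu\rfloor$.
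\end{example}

We turn to generic problems. Write $z=\lambda-\lambda_*$, let $d\ge1$, and define the linear spaces
\[
\mathcal P_d=\Big\{\sum_{i=0}^dz^iA_i:\ A_i\in\C^{n\times n},\ A_0x_*=0\Big\},\qquad
\mathcal B_d=\Big\{\sum_{i=0}^dz^iM_i:\ M_i\in\C^{m\times m},\ M_0e_1=0\Big\}.
\]
The numbers $k(\cW_0)$ and $\kappa$ make sense for every $T\in\mathcal P_d$, regular or not. In the next three lemmas, polynomials are written as functions of $z$.

\begin{lemma}\label{rank}
Arbitrarily close to any $B\in\mathcal B_d$ there is $\widetilde B\in\mathcal B_d$ with $\det\widetilde B=\det B$ and $\operatorname{rank}\widetilde B(0)=m-1$.
\end{lemma}

\begin{proof}
It suffices to raise the rank of $B(0)$ by one when it is less than $m-1$. After multiplying on the right by a unitary matrix that fixes $e_1$, we may assume that the columns $b_1,\dots,b_m$ of $B$ satisfy $b_1(0)=b_m(0)=0$. The range $\mathcal R$ of $B(0)$ is then spanned by $b_2(0),\dots,b_{m-1}(0)$. We seek a vector polynomial $p$ of degree at most $d$ with
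\[
p(0)\notin\mathcal R,\qquad\det(b_1,\dots,b_{m-1},p)\equiv0 .
\]
Replacing $b_m$ by $b_m+\theta p$ with small $\theta\ne0$ then proves the claim.

If $b_1,\dots,b_{m-1}$ are linearly dependent over the field $\C(z)$, any constant $p\notin\mathcal R$ will do. Otherwise start with $p=b_1$. As long as $p(0)=\sum_{i=2}^{m-1}\beta_ib_i(0)$ for some numbers $\beta_i$, replace $p$ by $(p-\sum\beta_ib_i)/z$. Each step keeps $p$ a polynomial of degree at most $d$ in the $\C(z)$-span of $b_1,\dots,b_{m-1}$. It also divides the maximal minors of $(p,b_2,\dots,b_{m-1})$ by $z$. These minors are polynomials and are not all zero, so the process stops.
\end{proof}

\begin{lemma}\label{codim}
For $1\le j\le dm$, the algebraic set $\mathcal Z_j=\{B\in\mathcal B_d: z^{j+1}\text{ divides }\det B\}$ has complex codimension at least $j$ in $\mathcal B_d$.
\end{lemma}

\begin{proof}
Let $J(z)=\sum_{i<m}e_ie_{i+1}^T+ze_me_1^T$. The powers $J,\dots,J^m=zI$ have degree one and $J(0)e_1=0$. Hence $J^i\in\mathcal B_d$ for $1\le i\le dm$. A nontrivial combination of $J,\dots,J^j$ has the form $J^ip(J)$, where $i\le j$ and $p$ is a scalar polynomial with $p(0)\ne0$. Since $\det J=\pm z$ and $J(0)$ is nilpotent, its determinant vanishes to order exactly $i$ at zero.

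So these powers span a $j$-dimensional space that meets $\mathcal Z_j$ only at the origin. As $\mathcal Z_j$ is a cone, each of its irreducible components contains the origin. By the affine dimension theorem, a component of codimension less than $j$ would meet that space in a set of positive dimension.
\end{proof}

The next proof linearizes at a singular projected problem. This idea comes from pole placement, where one linearizes at a dependent compensator \cite{Wang,RSW}.

\begin{lemma}\label{open}
On a nonempty open subset of $\mathcal P_d$ we have $\kappa>q:=\min\{N,dm\}$.
\end{lemma}

\begin{proof}
After a unitary change of coordinates, $x_*=e_1$. Let $L(z)$ be the $(m-1)\times m$ matrix with rows $ze_i^T-e_{i+1}^T$, and let $\xi(z)=(1,z,\dots,z^{m-1})^T$, so that $L(z)\xi(z)=0$. Put
\[
T_{11}(z)=L(z^{d-1})^TL(z)\in\mathcal B_d .
\]
This matrix has the right null vector $\xi(z)$ and the left null vector $\xi(z^{d-1})^T$. Its trailing block of order $m-1$ is a product of two triangular matrices with diagonal entries $-1$, and has determinant one. Hence
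\[
\det T_{11}\equiv0,\qquad\adj T_{11}(z)=\xi(z)\xi(z^{d-1})^T .
\]

For $a=1,\dots,n-m$ put $c_a=\min\{(a-1)(m-1),\,dm-m+1\}$. Since $dm-m+1=(d-1)(m-1)+d$, we can write $c_a=(d-1)(i_a-1)+l_a$ with $1\le i_a\le m$ and $0\le l_a\le d$. Let $T_{12}(z)$ be the $m\times(n-m)$ matrix with $a$th column $z^{l_a}e_{i_a}$. The $a$th entry of $\xi(z^{d-1})^TT_{12}(z)$ is then $z^{c_a}$. For $Z\in\C^{(n-m)\times(m-1)}$ set
\[
T^\circ=\begin{pmatrix}T_{11}&T_{12}\\0&0\end{pmatrix}\in\mathcal P_d,\qquad
W_Z=\begin{pmatrix}I_m\\(0\ \ Z)\end{pmatrix}.
\]
The range of $W_Z$ is exact. Let $\Phi(T,Z)\in\C^q$ collect the coefficients of $z,\dots,z^q$ in $\det(W_Z^HTW_Z)$; the constant coefficient is always zero. By Jacobi's formula,
\[
\det(W_Z^HT^\circ W_Z)=\det\big(T_{11}+T_{12}(0\ \ Z)\big)=\sum_{a=1}^{n-m}\sum_{b=1}^{m-1}Z_{ab}z^{c_a+b}+O(\|Z\|^2).
\]
The exponents $c_a+b$ take all the values $1,\dots,q$. Thus the real polynomial map $\Phi$ vanishes at $(T^\circ,0)$, and its derivative in $Z$ is surjective there. By the implicit function theorem, every $T\in\mathcal P_d$ near $T^\circ$ has a $Z$ with $\Phi(T,Z)=0$.
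\end{proof}

We will use the following facts on semialgebraic sets \cite[sections~2.2, 2.8, 9.3]{BCR}. Projections and closures are semialgebraic and do not have larger dimension. For nonempty $X$, $\dim(\overline X\setminus X)<\dim X$. If all fibers of a semialgebraic map $X\to Y$ have dimension at most $l$, then $\dim X\le\dim Y+l$. Subspaces are identified with their orthogonal projectors.

\begin{theorem}\label{generic}
Let $2\le m<n$ and $d\ge1$. There is a closed, nowhere dense set $\mathcal E_d\subset\mathcal P_d$ of measure zero such that every $T\in\mathcal P_d\setminus\mathcal E_d$ is regular with $\lambda_*$ simple, and the following hold.
\begin{enumerate}
\item[(i)] Let $T\notin\mathcal E_d$. If $\kappa<\infty$, then $\omega(\delta)\asymp\delta^{1/\kappa}$. If $\kappa=\infty$, there are subspaces with $\eps\to0$ and regular projected functions whose Ritz values stay away from $\lambda_*$.
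\item[(ii)] If $N<dm$, then $\kappa\le N+1$ for all $T\notin\mathcal E_d$, with equality on a nonempty open subset of $\mathcal P_d\setminus\mathcal E_d$.
\item[(iii)] If $N\ge dm$, then $\kappa=\infty$ on a nonempty open subset of $\mathcal P_d\setminus\mathcal E_d$.
\end{enumerate}
Thus the Ritz value converges unconditionally for almost every $T\in\mathcal P_d$ if and only if $(m-1)(n-m)<dm$.
\end{theorem}

\begin{proof}
For $k\in\{1,\dots,dm,\infty\}$, let $\mathcal X_k$ be the set of $T\in\mathcal P_d$ that have an exact $\cW_0$ with $k(\cW_0)=k$. Let $\mathcal Y_k\subseteq\mathcal X_k$ consist of those $T$ for which such a $\cW_0$ can be chosen to satisfy (C1)--(C3). These sets are semialgebraic. We claim that $\mathcal X_k\subseteq\overline{\mathcal Y_k}$.

Take $T=\sum z^iA_i\in\mathcal X_k$ with its subspace $\cW_0$, and a unit vector $f\perp\cW_0$. We make three arbitrarily small changes within $\mathcal P_d$, none of which alters $\det B_0$.
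\begin{enumerate}
\item Add $W_0(\widetilde B-B_0)W_0^H$ to $T$, where $\widetilde B$ is obtained from $B_0$ by Lemma~\ref{rank}. Then (C1) holds.
\item By (C1), there is a unit vector $y\in\cW_0$ with $y^HA_0W_0=0$, unique up to a scalar. Adding $\theta yf^H$ to $A_0$ preserves $B_0$ and makes $y^HA_0f\ne0$ for small $\theta\ne0$. Then (C2) holds.
\item Take a unit $v\in\cW_0$ with $v\perp x_*$. Add $\theta'fv^H$ to $A_0$ and $\theta'fx_*^H$ to $A_1$, with $\theta'$ real. This preserves $W_0^HT$, and hence (C1) and (C2). The quantity in (C3) becomes $(A_0v+\theta'f)^H(A_1x_*+\theta'f)$. It is a monic quadratic in $\theta'$, so it is nonzero for small $\theta'\ne0$.
\end{enumerate}
This proves the claim. Hence each $\mathcal X_k\setminus\mathcal Y_k$ has real dimension less than $D=\dim_{\mathbb R}\mathcal P_d$.

The set on which the coefficient of $z$ in $\det T$ vanishes also has dimension less than $D$, since it is algebraic and does not contain $I+(z-1)x_*x_*^H$. Outside it, $T$ is regular and $\lambda_*$ is simple.

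Suppose that $N<dm$. For each exact $\cW_0$, the map $T\mapsto B_0$ is a linear surjection from $\mathcal P_d$ onto $\mathcal B_d$. By Lemma~\ref{codim} with $j=N+1$, the $T$ with $k(\cW_0)\ge N+2$ form a set of real dimension at most $D-2N-2$. The exact subspaces have real dimension $2N$. So the pairs $(T,\cW_0)$ with $k(\cW_0)\ge N+2$ form a set of dimension at most $D-2$, and the same is true of its projection $\{T:\kappa\ge N+2\}$.

Let $\mathcal E_d$ be the closure of the union of these finitely many sets, the last being included only if $N<dm$. Its dimension is less than $D$, so it is nowhere dense and has measure zero. By construction,
\begin{equation}\label{star}
\text{every $T\notin\mathcal E_d$ has an exact $\cW_0$ with $k(\cW_0)=\kappa$ that satisfies (C1)--(C3).}
\end{equation}
Now (i) follows from Theorem~\ref{upper} and Lemma~\ref{lower}. The inequality in (ii) holds by construction. Removing $\mathcal E_d$ from the open set of Lemma~\ref{open} gives the rest of (ii). It also gives (iii), because $\det B_0$ has degree at most $dm$, so that $\kappa>dm$ forces $\kappa=\infty$.
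\end{proof}

For analytic $T$, genericity is understood as a condition on finitely many Taylor coefficients.

\begin{corollary}\label{analytic}
Let $2\le m<n$, and let $T$ be analytic with $T(\lambda_*)x_*=0$. If its Taylor polynomial of degree $N+1$ at $\lambda_*$ lies outside $\mathcal E_{N+1}$, then $\lambda_*$ is simple and
\[
\omega(\delta)\asymp\delta^{1/\kappa},\qquad\kappa\le(m-1)(n-m)+1 .
\]
Equality holds whenever this Taylor polynomial lies in a certain nonempty open subset of $\mathcal P_{N+1}$.
\end{corollary}

\begin{proof}
For $d=N+1$ we have $N<dm$, so $\kappa\le N+1$ for the Taylor polynomial. Passing from it to $T$ changes $\det T$ and each $\det B_0$ only by $O(z^{N+2})$. Hence $\lambda_*$ remains simple and all the numbers $k(\cW_0)$ are unchanged. Conditions (C1)--(C3) involve only $T(\lambda_*)$ and $T'(\lambda_*)$, so $T$ has a subspace as in \eqref{star}. Apply Theorem~\ref{upper}, Lemma~\ref{lower} and Theorem~\ref{generic}(ii).
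\end{proof}

\begin{remark}
For pencils and $m=2$ the threshold lies between $n=3$ and $n=4$. The failures in Example~\ref{herm} and \cite[Example~3]{Shao}, where $n=3$, can be removed by arbitrarily small perturbations. For $n\ge4$ there are failures that cannot. The exceptional set is needed in (i): for $T(\lambda)=\lambda I-\diag(0,1,-1)$, $\lambda_*=0$ and $m=2$ we have $\kappa=2$, whereas \eqref{small} gives $\omega(\delta)\le\delta$.
\end{remark}

\section{Convergence of the refined Ritz vector}\label{s4}

The following variant of \cite[Theorem~4.1]{JZ} does not require $\lambda_*$ to be simple.

\begin{theorem}\label{refined}
Suppose that $T(\lambda_*)\ne0$. Let $\mathcal N$ be its null space and $\sigma_+$ its smallest positive singular value. Every refined Ritz vector $\widehat x$ associated with $\mu$ satisfies
\[
\sin\angle(\widehat x,\mathcal N)\le\frac{\|T(\lambda_*)\|\eps+2\|T(\mu)-T(\lambda_*)\|}{\sigma_+}.
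\]
\end{theorem}

\begin{proof}
Put $\Delta=\|T(\mu)-T(\lambda_*)\|$ and take $w$ as in \eqref{small}. The minimality of $\widehat x$ gives
\[
\sigma_+\sin\angle(\widehat x,\mathcal N)\le\|T(\lambda_*)\widehat x\|\le\|T(\mu)\widehat x\|+\Delta\le\|T(\mu)w\|+\Delta\le\|T(\lambda_*)\|\eps+2\Delta.\qedhere
\]
\end{proof}

Under the hypothesis of Corollary~\ref{onepoint}(a), and for a Ritz value nearest to $\lambda_*$, we thus have $\sin\angle(\widehat x,\mathcal N)=O(\eps^{1/\lfloor\nu\rfloor})$ uniformly over all subspaces. One might hope that residual minimization yields a higher order than that of the Ritz value. For generic problems, in the worst case, it does not.

Let $\widehat\omega(\delta)$ be the supremum of $\sin\angle(\widehat x,x_*)$ over the $m$-dimensional subspaces with $\eps\le\delta$, their Ritz values nearest to $\lambda_*$, and the associated refined Ritz vectors.

\begin{theorem}\label{refexact}
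Let $2\le m<n$. Suppose that $T\in\mathcal P_d\setminus\mathcal E_d$ and $\kappa<\infty$, or that $T$ satisfies the hypothesis of Corollary~\ref{analytic}. Then $\widehat\omega(\delta)\asymp\delta^{1/\kappa}$.
\end{theorem}

\begin{proof}
Since $\lambda_*$ is simple, $\mathcal N=\operatorname{span}\{x_*\}$. The upper bound follows from Theorems~\ref{upper} and~\ref{refined}.

For the lower bound take $\cW_0$ from \eqref{star}, $v$ from (C3), and $\cW_t$ from Lemma~\ref{lower} with $t=\delta$. Let $\mu$ be a Ritz value nearest to $\lambda_*$. Then $\mu\to\lambda_*$ as $\delta\to0$, and $|\mu-\lambda_*|\ge c\delta^{1/\kappa}$. Since $v\in\cW_t$, the optimality of $\widehat x$ implies
\[
(T(\mu)v)^HT(\mu)\widehat x=\|T(\mu)\widehat x\|^2\,v^H\widehat x .
\]
Write $\widehat x=\zeta x_*+u$ with $u\perp x_*$. As $v^Hx_*=0$, we obtain
\[
|\zeta|\,\big|(T(\mu)v)^HT(\mu)x_*\big|\le2\|T(\mu)\|^2\|u\| .
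\]
Moreover,
\[
(T(\mu)v)^HT(\mu)x_*=(\mu-\lambda_*)\big((T(\lambda_*)v)^HT'(\lambda_*)x_*+o(1)\big),
\]
and $|\zeta|\to1$ by the upper bound. By (C3), $\sin\angle(\widehat x,x_*)=\|u\|\ge c'|\mu-\lambda_*|$ for some $c'>0$ and all small $\delta$.
\end{proof}

\section{Concluding remarks}\label{s5}

We have replaced the subspace-dependent estimate \eqref{jz} by bounds that depend on the problem alone. One point at which the field of values of $T$ excludes zero is enough for unconditional convergence of the Ritz value and the refined Ritz vector. The order is then explicit and does not deteriorate as the subspace grows. For generic analytic problems no such point is needed, but the exact worst-case order can be as low as $1/((m-1)(n-m)+1)$. For polynomial problems with $(m-1)(n-m)\ge dm$, some additional hypothesis is necessary even for generic coefficients.

These are worst-case statements over all subspaces, and the subspaces produced by a particular iteration may behave better. We have not determined the exact order on the exceptional sets $\mathcal E_d$, or within structured classes such as Hermitian polynomials. It would also be of interest to extend Theorem~\ref{main} to the invariant pairs of \cite{JL}, so as to bound the errors of a whole group of Ritz values with their multiplicities.

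\begin{thebibliography}{99}

\bibitem{BG} O.~F. Bandtlow and A. G\"uven, \emph{Explicit upper bounds for the spectral distance of two trace class operators}, Linear Algebra Appl., 466 (2015), pp.~329--342.

\bibitem{BCR} J. Bochnak, M. Coste, and M.-F. Roy, \emph{Real Algebraic Geometry}, Springer, 1998.

\bibitem{Br} M.~S. Brodskii, \emph{Triangular and Jordan Representations of Linear Operators}, AMS, 1971.

\bibitem{CE} R.~L. Carden and M. Embree, \emph{Ritz value localization for non-Hermitian matrices}, SIAM J. Matrix Anal. Appl., 33 (2012), pp.~1320--1338.

\bibitem{DHK} M. Demuth, M. Hansmann, and G. Katriel, \emph{On the discrete spectrum of non-selfadjoint operators}, J. Funct. Anal., 257 (2009), pp.~2742--2759.

\bibitem{El} L. Elsner, \emph{An optimal bound for the spectral variation of two matrices}, Linear Algebra Appl., 71 (1985), pp.~77--80.

\bibitem{Gar} J.~B. Garnett, \emph{Bounded Analytic Functions}, Academic Press, 1981.

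\bibitem{GT} S. G\"uttel and F. Tisseur, \emph{The nonlinear eigenvalue problem}, Acta Numer., 26 (2017), pp.~1--94.

\bibitem{Halla} M. Halla, \emph{Galerkin approximation of holomorphic eigenvalue problems: weak T-coercivity and T-compatibility}, arXiv:1908.05029.

\bibitem{HJL} T.-M. Huang, Z. Jia, and W.-W. Lin, \emph{On the convergence of Ritz pairs and refined Ritz vectors for quadratic eigenvalue problems}, BIT, 53 (2013), pp.~941--958.

\bibitem{Jia} Z. Jia, \emph{Refined iterative algorithms based on Arnoldi's process for large unsymmetric eigenproblems}, Linear Algebra Appl., 259 (1997), pp.~1--23.

\bibitem{JL} Z. Jia and M. Liu, \emph{The Rayleigh--Ritz method for approximating minimal invariant pairs of nonlinear eigenvalue problems}, arXiv:2612.34678, 2026.

\bibitem{JS} Z. Jia and G.~W. Stewart, \emph{An analysis of the Rayleigh--Ritz method for approximating eigenspaces}, Math. Comp., 70 (2001), pp.~637--647.

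\bibitem{JZ} Z. Jia and Q. Zheng, \emph{An analysis of the Rayleigh--Ritz and refined Rayleigh--Ritz methods for regular nonlinear eigenvalue problems}, arXiv:2212.00302.

\bibitem{Karma} O. Karma, \emph{Approximation in eigenvalue problems for holomorphic Fredholm operator functions I, II}, Numer. Funct. Anal. Optim., 17 (1996), pp.~365--408.

\bibitem{RSW} J. Rosenthal, J.~M. Schumacher, and J.~C. Willems, \emph{Generic eigenvalue assignment by memoryless real output feedback}, Systems Control Lett., 26 (1995), pp.~253--260.

\bibitem{Shao} N. Shao, \emph{Stabilizing the Rayleigh--Ritz procedure by randomization}, arXiv:2604.01037, 2026.

\bibitem{Wang} X. Wang, \emph{Pole placement by static output feedback}, J. Math. Systems Estim. Control, 2 (1992), pp.~205--218.

\end{thebibliography}
\end{document}
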